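# A SHARP THRESHOLD FOR STRONG CONVERGENCE OF SELF-ADAPTIVE SCHEMES FOR THE LINEAR MULTIPLE-SETS SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the string-averaging scheme for the consistent multiple-sets split equality problem (MSSEP) in Hilbert spaces, with the step size $\rho_kf/(\|\nabla f\|^2+\varepsilon_k)$, where $\rho_k$ stays in a compact subset of $(0,4)$. If the constraint sets are closed subspaces, small constant steps give strong convergence. We prove that the usual self-adaptive choice $\varepsilon_k=0$ can destroy it. For all fixed strings and weights with at least two sets on one side, and for every such $\{\rho_k\}$, we construct a problem with closed subspaces, a compact operator and a unique solution, and a starting point whose iterates stay away from that solution. For $\varepsilon_k=k^{-s}$, $s\ge0$, these schemes converge strongly on all problems with closed subspaces if and only if $s\le1$. The positive part also covers convex sets that are symmetric about a solution.

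**Key words:** Hilbert space · Self-adaptive step size · String averaging · Strong convergence.
**2010 AMS Mathematics Classification:** 47J25, 47H09, 65J10.

## 1. Introduction

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear mappings between real Hilbert spaces, and let $C_1,\dots,C_N\subseteq H_1$ and $Q_1,\dots,Q_M\subseteq H_2$ be closed and convex. The MSSEP asks for a point $z=[x,y]$ with
$$x\in\cap_{i=1}^NC_i,\qquad y\in\cap_{j=1}^MQ_j,\qquad Ax=By.\tag{1.1}$$
Throughout, the solution set $\Gamma$ is nonempty. We call (1.1) *linear* if all $C_i$ and $Q_j$ are closed linear subspaces.

Following Censor, Elfving and Herman [4], a *string* is a nonempty ordered subset of $\{1,\dots,N\}$, and its operator is the corresponding product of the metric projections $P_{C_i}$. Let $\mathcal P_1$ be a convex combination, with positive weights, of finitely many string operators in which every index occurs. Let $\mathcal P_2$ be formed likewise from the sets $Q_j$. Anh and Ha [1] proposed the scheme
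$$\begin{aligned}x^{k+1}&=\mathcal P_1\big(x^k-\gamma_kA^*(Ax^k-By^k)\big),\\ y^{k+1}&=\mathcal P_2\big(y^k+\gamma_kB^*(Ax^k-By^k)\big),\end{aligned}\tag{1.2}$$
with the step size
$$\gamma_k=\frac{\rho_kf_k}{a_k+\varepsilon_k},\qquad f_k=\tfrac12\|Gz^k\|^2,\qquad a_k=\|G^*Gz^k\|^2,\tag{1.3}$$
where $G[x,y]=Ax-By$. We put $\gamma_k=0$ if the denominator vanishes, and we always assume

($\rho$): $0<\rho_-\le\rho_k\le\rho_+<4$ for all $k\ge1$.

For $\varepsilon_k=0$, (1.3) is the standard way to avoid operator norms. It was used by López et al. [15] for split feasibility, and by Dong et al. [6] and Vuong et al. [19] for split equality. In [1], the numbers $\varepsilon_k$ are bounded and bounded away from zero. Weak convergence of (1.2) is proved there, and a steepest-descent step is added to obtain strong convergence.

For general convex sets some modification is unavoidable, by Hundal's example [10]; see [3] for recent examples of this kind. Linear problems behave better. For a constant step in $(0,2/\|G\|^2)$, strong convergence belongs to the classical theory of Halperin [7] and Baillon, Bruck and Reich [2]. Products of projections onto subspaces can diverge in norm, as shown by Paszkiewicz [16], Kopecká and Müller [12] and Kopecká and Paszkiewicz [13]. However, this requires an irregular order of the projections, since Sakai [18] proved strong convergence for every quasi-periodic order. For Kaczmarz-type methods with adaptive steps, strong convergence has been proved when the steps are bounded from above [5, 14].

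These results do not cover (1.2)–(1.3) with $\varepsilon_k=0$, where the order is fixed but the steps may be unbounded. Our purpose is to decide whether working without operator norms costs strong convergence, and what role $\varepsilon_k$ plays.

**Theorem 1.1** *Fix the strings, the weights and a sequence satisfying $(\rho)$. Let $\varepsilon_k=k^{-s}$ with $0\le s\le\infty$, where $s=\infty$ means $\varepsilon_k=0$.*

(i) *If $\max\{N,M\}\ge2$, then (1.2)–(1.3) converges strongly for every linear problem and every starting point if and only if $s\le1$.*

(ii) *If $N=M=1$, it does so for every $s$.*

Thus the standard self-adaptive rule can fail on two subspaces, while the term $\varepsilon_k$ of [1] gives strong convergence on linear problems without any added step.

Several ideas in the proofs have earlier sources. The inner product argument in Section 3 is of the type used in [2, 8, 18]. Moving an orbit slowly through an orthonormal sequence is the strategy of [10, 12, 13, 16]. Nested long and short gradient steps were used by Kelner et al. [11]. The instability of relaxed adaptive gradient steps is discussed in [9, 17]. Here we use that instability to store an infinite schedule of step sizes in one coordinate of the starting point.

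Section 2 collects basic facts. Section 3 proves the positive results. Section 4 constructs a linear iteration that fails to converge strongly whenever its steps follow a certain schedule. Section 5 shows that rule (1.3) can be made to follow this schedule.

## 2. Preliminaries

Let $P$ be the metric projection onto a closed convex set $\Omega\ni0$, and put $d=v-Pv$. Then
$$\langle d,x\rangle\le\langle d,Pv\rangle\ \ (x\in\Omega),\qquad \|v\|^2-\|Pv\|^2=\|d\|^2+2\langle d,Pv\rangle.\tag{2.1}$$
In particular, $\langle d,Pv\rangle\ge0$. By (2.1) and the convexity of $\|\cdot\|^2$, the fixed points of $\mathcal P_1$ are the points of $\cap_iC_i$ (see also [1, Lemma 3.1]).

The first two lemmas are Opial's lemma and a standard consequence of the intermediate value theorem.

**Lemma 2.1** *If $\lim_k\|z^k-z\|$ exists for every $z\in\Gamma$ and all weak cluster points of $\{z^k\}$ lie in $\Gamma$, then $\{z^k\}$ converges weakly to a point of $\Gamma$.*

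**Lemma 2.2** *If a continuous real function on a compact interval takes a value $\le a$ and a value $\ge b$, where $a<b$, then it maps some compact subinterval exactly onto $[a,b]$.*

Fix a solution and translate it to the origin. For scheme (1.2), put
$$\Delta_k=\gamma_kf_k+\sum\big(\|d\|^2+\langle d,Pv\rangle\big),$$
where the sum runs over all single projections $v\mapsto Pv=v-d$ performed in the strings of $\mathcal P_1$ and $\mathcal P_2$ at iteration $k$. In Sections 2 and 3, $K$ denotes constants independent of the iteration indices.

**Lemma 2.3** *Suppose that $\gamma_k\ge0$ and $\gamma_ka_k\le\rho_+f_k$ for all $k$. Then $\{\|z^k\|\}$ is nonincreasing, $\sum_k\Delta_k<\infty$, and*
$$\operatorname{dist}(x^k,C_i)^2+\operatorname{dist}(y^k,Q_j)^2\le K\Delta_k\quad\text{for all }i,j.\tag{2.2}$$
*If $f_k\to0$, then $\{z^k\}$ converges weakly to a solution. For rule (1.3) with $\varepsilon_k\ge0$,*
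$$f_k\le K\big(\Delta_k+\sqrt{\Delta_k\varepsilon_k}\,\big),\tag{2.3}$$
*so that $f_k\to0$ whenever $\{\varepsilon_k\}$ is bounded.*

*Proof.* For $w^k=z^k-\gamma_kG^*Gz^k$ we have
$$\|w^k\|^2\le\|z^k\|^2-(4-\rho_+)\gamma_kf_k,\qquad\|w^k-z^k\|^2\le4\gamma_kf_k.$$
Applying (2.1) along each string and averaging gives $\Delta_k\le K(\|z^k\|^2-\|z^{k+1}\|^2)$. Every set is visited by some string, so (2.2) follows from the triangle inequality.

The distance to any other solution is nonincreasing by the same argument. Distances to closed convex sets and $\|G\cdot\|$ are weakly lower semicontinuous. Hence Lemma 2.1 applies when $f_k\to0$.

Finally, $a_k\le2\|G\|^2f_k$, and $a_k=0$ implies $f_k=0$. Thus (1.3) gives $f_k^2\le K\Delta_k(f_k+\varepsilon_k)$, and (2.3) follows. □

## 3. A strongly convergent string-averaging scheme for the MSSEP

We use the following assumption.

(S): There are $[p,q]\in\Gamma$ and $\tau>0$ such that $p-\tau(x-p)\in C_i$ whenever $x\in C_i$ and $\|x-p\|\le1$. The same holds for $q$ and each $Q_j$.

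The requirement on $C_i$ is met if $C_i$ is affine, is symmetric about $p$, or contains $p$ in its interior. We take $[p,q]$ as the origin.

**Lemma 3.1** *Assume* (S)*, $\gamma_k\ge0$, $\gamma_ka_k\le\rho_+f_k$ and $f_k\to0$. If*
$$\liminf_{l\to\infty}\Big(l\Delta_l+f_l\sum_{k<l}\gamma_k\Big)<\infty,\tag{3.1}$$
*then $\{z^k\}$ converges strongly to a solution.*

*Proof.* Consider a single projection $v\mapsto Pv=v-d$ onto $C_i$. The points $P_{C_i}x^l$ are bounded. By (S) and convexity, $-\tau'P_{C_i}x^l\in C_i$ for some $\tau'>0$ independent of $l$. So (2.1) and (2.2) give
$$\langle d,x^l\rangle\ge-\langle d,Pv\rangle/\tau'-K\|d\|\sqrt{\Delta_l}.$$
The same holds for the sets $Q_j$. The difference $z^k-z^{k+1}$ is the sum of $\gamma_kG^*Gz^k$ and a weighted sum of such vectors $d$. Therefore
$$\langle z^k-z^{k+1},z^l\rangle\ge-2\gamma_k\sqrt{f_kf_l}-K\Delta_k-K\sqrt{\Delta_k\Delta_l}.\tag{3.2}$$
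Put $T_n=\sum_{k\ge n}\Delta_k$. Summing over $n\le k<l$ and using the Cauchy–Schwarz inequality, we get
$$\langle z^n,z^l\rangle\ge\|z^l\|^2-KT_n-K\sqrt{T_n}\Big(l\Delta_l+f_l\sum_{k<l}\gamma_k\Big)^{1/2}.$$
Let $\bar z$ be the weak limit of $\{z^k\}$. Let $l\to\infty$ along a subsequence given by (3.1), and then let $n\to\infty$. This yields $\|\bar z\|^2\ge\lim_l\|z^l\|^2$, so the convergence is strong. □

**Theorem 3.1** *Assume $(\rho)$ and* (S)*. Let the numbers $\varepsilon_k>0$ satisfy*
$$\inf_kk\varepsilon_k>0,\qquad\sup_{k\le l}\varepsilon_l/\varepsilon_k<\infty.$$
*Then the sequence defined by (1.2)–(1.3) converges strongly to a solution of (1.1).*

*Proof.* Since $\gamma_k\le4f_k/\varepsilon_k$, we have $\gamma_k^2\le4\Delta_k/\varepsilon_k$. Hence $\sum_{k<l}\gamma_k\le K\sqrt{l/\varepsilon_l}$. By (2.3), $f_l\to0$ and
$$f_l\sum_{k<l}\gamma_k\le K\Big(\frac{l\Delta_l}{\sqrt{l\varepsilon_l}}+\sqrt{l\Delta_l}\Big).$$
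Summability gives $\liminf_ll\Delta_l=0$, so Lemma 3.1 applies. □

**Theorem 3.2** *Assume $(\rho)$, let $N=M=1$ and let (1.1) be linear. Then (1.2)–(1.3) converges strongly for every bounded sequence $\varepsilon_k\ge0$.*

*Proof.* For $l\ge2$, the point $z^l$ lies in the subspace $C_1\times Q_1$, to which all vectors $d$ are orthogonal. So the last two terms of (3.2) can be dropped, and with them the term $l\Delta_l$ in (3.1).

If $f_k=0$ for some $k\ge2$, the sequence is stationary from then on. Otherwise, since $f_k\to0$, infinitely many $l$ satisfy $f_l=\min_{2\le k\le l}f_k$. For these $l$ we have $f_l\sum_{2\le k<l}\gamma_k\le\sum_k\Delta_k$. □

**Remarks.**

1. Theorem 3.1 covers the sequences $\varepsilon_k$ of [1], and $\varepsilon_k=k^{-s}$ for $0\le s\le1$.
2. If $\gamma_ka_k\le\rho_+f_k$ and the steps lie between two positive constants, then $f_l\le K\Delta_l$ and (3.1) holds. With $\varepsilon_k=0$ and $f_k\neq0$, rule (1.3) gives $\gamma_k\ge\rho_-/(2\|G\|^2)$. A linear counterexample for this rule must therefore produce unbounded steps.

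## 4. A linear iteration without strong convergence

We construct compact positive operators $U,V$ for which the iteration
$$w^k=(I-\gamma_kU)v^k,\qquad v^{k+1}=(I-V)w^k\tag{4.1}$$
does not converge strongly, provided that each $\gamma_k$ lies in a prescribed interval.

Fix $0<\delta\le10^{-3}$ and $0<c<1$, and put $\kappa=\delta/1000$ and $\delta'=1.01\delta$. The construction has one more parameter $\Lambda$. All statements of this section hold for $\Lambda$ sufficiently large in terms of $\delta$ and $c$.

**The operators.** Put $r_n=100n^2$. Divide the positive integers into consecutive intervals $I_1,I_2,\dots$, where $I_n$ has $r_n+1$ elements. Take an orthonormal family $\{e_n\}\cup\{e_j'\}$. If $j$ has position $t\in\{0,\dots,r_n\}$ in $I_n$, define
$$h_j=\sqrt{1-r_n^{-2}}\Big(\cos\frac{\pi t}{2r_n}\,e_n+\sin\frac{\pi t}{2r_n}\,e_{n+1}\Big)+r_n^{-1}e_j',$$
$$\xi_j=n-(-1)^n+\frac{t}{4r_n},\qquad\eta_j=2n-\xi_j.$$
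The $h_j$ are unit vectors that tend weakly to zero, and
$$1-\langle h_j,h_{j+1}\rangle\le3r_n^{-2}\qquad(j\in I_n).\tag{4.2}$$
For distinct $j\in I_n$ and $l\in I_{n'}$, the definitions give:

(o1) $|\xi_l-\xi_j|$ and $|\eta_l-\eta_j|$ are at least $1/(4r_n)$;

(o2) if $n'\ge n+2$, then $\xi_l>\xi_j$ and $\eta_l>\eta_j$;

(o3) if $n'\le n+1$, then $\xi_l<\xi_j$ or $\eta_l<\eta_j$.

Let $X$ be the closed span of all $h_l$, and put
$$X_j=\overline{\operatorname{span}}\{h_l:\xi_l\ge\xi_j\},\qquad Y_j=\overline{\operatorname{span}}\{h_l:\eta_l\ge\eta_j\},$$
$$Z_n=\overline{\operatorname{span}}\{h_l:l\in I_n\cup I_{n+1}\cup\cdots\},\qquad F_j=\mathbb Rh_j+Z_{n+2}\quad(j\in I_n).$$

**Lemma 4.1** *Let $j\in I_n$. Then $h_j$ and $h_{j+1}$ are orthogonal to $Z_{n+2}$, we have $F_j\subseteq X_j\cap Y_j$, and*
$$\operatorname{dist}(v,F_j)\le10^6n^5\max\{\operatorname{dist}(v,X_j),\operatorname{dist}(v,Y_j)\}\qquad(v\in X).$$

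*Proof.* Among the vectors $e_m$, only $e_n$ and $e_{n+1}$ can occur in $h_j$ or $h_{j+1}$. This gives the orthogonality. The inclusion follows from (o2).

For $l\in I_{n'}$, put $c_l=r_{n'}\langle v,e_l'\rangle$. Then
$$v-\sum_{l\in I_1\cup\dots\cup I_{n+1}}c_lh_l\in Z_{n+2}.$$
This is clear for finite combinations of the $h_l$, and it follows for all $v\in X$ by continuity. For $l\ne j$ in this sum, (o3) shows that $e_l'$ is orthogonal to $X_j$ or to $Y_j$. So $|c_l|$ is at most $r_{n+1}$ times the maximum in the statement. Finally, $(n+1)(r_{n+1}+1)r_{n+1}\le10^6n^5$. □

Listed in the order of increasing $\xi_j$, the spaces $X_j$ decrease from $X$, and each has codimension one in the preceding one. Their intersection is $\cap_nZ_n=\{0\}$. The same is true of the $Y_j$, in the order of increasing $\eta_j$. Put
$$\varphi(t)=\exp(-\Lambda e^{\kappa t}),\qquad\alpha_j=\varphi(\xi_j)^{1+\delta},\qquad\beta_j=\varphi(\eta_j),\qquad\nu_j=\alpha_j/\beta_j.$$
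Let $U$ be the positive operator on $X$ with simple eigenvalues $\alpha_j$ whose spectral subspace for $[0,\alpha_j]$ is $X_j$. Define $V$ in the same way from $\beta_j$ and $Y_j$.

Write $b_n=1/\varphi(n)$ and $g_n=b_n^{\kappa/(32r_n)}$. Since $|e^{\kappa t}-1|\le\delta/200$ for $|t|\le4$, we have for $j\in I_n$
$$b_n^{-1.02\delta}\le\nu_j\le b_n^{-0.98\delta},\qquad\beta_j\le b_n^{-1+\delta/100},\qquad g_n\le b_n^{\delta/100}.\tag{4.3}$$
By (o1),
$$\alpha_l>\alpha_j\ \Rightarrow\ \alpha_l\ge g_n^4\alpha_j,\qquad\beta_l>\beta_j\ \Rightarrow\ \beta_l\ge g_n^4\beta_j.\tag{4.4}$$
The eigenvectors of $U$ with $\xi_l>n+3$ lie in $Z_{n+2}$, and so are orthogonal to $h_j$. Hence
$$\langle Uv,v\rangle\ge b_n^{-1-1.01\delta}\langle v,h_j\rangle^2.\tag{4.5}$$
Finally, $|\xi_l-\eta_l|\le3$ for all $l$. So $X_j$ lies in the spectral subspace of $V$ for $[0,\varphi(\xi_j-3)]$, and
$$\|VP_{X_j}\|\le\varphi(\xi_j-3)\le\alpha_j^{1-\delta'}.\tag{4.6}$$

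**The schedule.** Steps of size about $1/\nu_j$ will drive the orbit towards $F_j$. They also amplify the components belonging to larger eigenvalues of $U$, so we insert shorter steps that damp these components.

Let $\mu_1>\mu_2>\cdots$ be the distinct numbers among all $\alpha_j$ and $\nu_j$. A step is *short* if $0\le\gamma\le1/\mu_1$. It is *of level $m$* if $c/\mu_m\le\gamma\le1/\mu_m$. Put
$$p_m=\lceil(4/c)\log(1/\mu_{m+1})\rceil,\qquad q_m=(1+p_m)^2.$$
A *word* is a finite list of step types, read from left to right. Let $L_m$ consist of one step of level $m$ followed by $p_m-1$ short steps. Define
$$W_1=\text{the empty word},\qquad W_{m+1}=(W_mL_m)^{p_m}W_m.$$
We call $W_mL_m$ a *round*. For $j\in I_n$, *stage $j$* is the word
$$(W_mL_m)^{t_j}W_m,\qquad\text{where }\mu_m=\nu_j\text{ and }t_j=\lceil g_n^{-2}\beta_j^{-1}\rceil.$$
A sequence of steps is *admissible* if it follows stages $1,2,3,\dots$ in turn. By (4.3), $t_j\ge b_n^{1-0.03\delta}$. Applying this to stage $j-1$, we see that
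$$k\ge b_n^{1-\delta/10}\quad\text{for every step }k\text{ of a stage }j\in I_n,\ j\ge2.\tag{4.7}$$

Let $\ell_m$ be the length of $W_m$, and put
$$K_1=1,\qquad K_{m+1}=2^{m+2}q_mK_m,\qquad E_m=100\,\ell_{m+1}K_{m+1}/c.$$
To estimate $E_m$, write $x=\log(1/\mu_m)$. Every number $\mu\in\{\alpha_j,\nu_j\}$ with $j\in I_n$ satisfies $\log(1/\mu)\ge0.98\delta\Lambda e^{\kappa n}$. Hence $m=O(\log^3x)$. Moreover, (4.3) provides some $\nu_l$ with $x<\log(1/\nu_l)\le2x$, so $p_m=O(x)$. It follows that $\log E_m=O(\log^6x)$, with constants depending only on $\delta$ and $c$. Since $\log g_n=\kappa\Lambda e^{\kappa n}/(3200n^2)$, we obtain
$$E_m\le\mu_m^{-1/20}\ \text{ for all }m,\qquad E_m\le g_n\ \text{ if }\mu_m=\nu_j,\ j\in I_n.\tag{4.8}$$

**Stability of the schedule.** Let $\Pi_i$ be the orthogonal projection onto $\ker(U-\mu_iI)$, which may be $\{0\}$. Define
$$[v]_i=\mu_i^{3/4}\|\Pi_iv\|,\qquad S_m(v)=\sup_{i\ge m}[v]_i,\qquad|v|_m=\sup_i\,[v]_i\min\{1,\mu_m/\mu_i\}.$$
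Directly from these definitions,
$$|v|_m\le|v|_i\le\frac{\mu_i}{\mu_m}|v|_m\ \ (i\le m),\qquad|v|_{m+1}\le\max\Big\{\frac{\mu_{m+1}}{\mu_m}|v|_m,\ S_{m+1}(v)\Big\}.\tag{4.9}$$
By (4.6) and $\sum_j\alpha_j^{1/5}\le1/2$,
$$\|Uv\|+\|Vv\|\le|v|_1\le|v|_m/\mu_m.\tag{4.10}$$
The *intermediate vectors* of a word are all the vectors $v^k,w^k$ that occur when (4.1) is run with steps of the listed types.

**Lemma 4.2** (i) *For $i\ge m$, put $\lambda_{i,m}=2\mu_m\mu_i^{-\delta'}+\mu_i^{3/4-\delta'}$. Then*
$$[Vv]_i\le(\mu_i/\mu_m)\lambda_{i,m}|v|_m\le\mu_m^{2/3}|v|_m.$$
(ii) *If $L_m$ is run from $v$, all intermediate vectors satisfy $|\cdot|_m\le q_m|v|_1$.*

*Proof.* (i) By (4.6) and self-adjointness, $\|\Pi_iV\Pi_l\|\le\min\{\mu_i,\mu_l\}^{1-\delta'}$. We may assume $\Pi_i\ne0$. Then
$$[Vv]_i\le|v|_m\sum_{l:\,\Pi_l\ne0}\min\{\mu_i,\mu_l\}^{1-\delta'}(\mu_i/\mu_l)^{3/4}\max\{1,\mu_l/\mu_m\}.$$
By the separation (4.4), the terms with $l\ge m$ add up to at most $2\mu_i^{1-\delta'}$. The others add up to at most $\mu_i^{7/4-\delta'}\mu_m^{-1}\sum_j\alpha_j^{1/4}$. This proves the first inequality. The second follows from $3\mu_m^{3/4-\delta'}\le\mu_m^{2/3}$.

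(ii) We first note that
$$|Vu|_m\le|u|_m,\qquad|Vu|_m\le\mu_m\|u\|\qquad(u\in X).\tag{4.11}$$
For the first bound, use (i) when $i\ge m$. When $i<m$, use $(\mu_m/\mu_i)[Vu]_i\le(\mu_m/\mu_i)|u|_i\le|u|_m$. The second bound follows from $\|\Pi_iV\|\le\mu_i^{1-\delta'}$.

A step of level $m$ has $|1-\gamma\mu_i|\le\max\{1,\mu_i/\mu_m\}$. So $w=(I-\gamma U)v$ satisfies $|w|_m\le|v|_1$. The rest of $L_m$ consists of $p_m$ factors $I-V$, which do not increase $\|\cdot\|$, and short factors $I-\gamma U$, which increase neither $\|\cdot\|$ nor $|\cdot|_m$.

Let $u$ be a later intermediate vector, and let $\tilde u$ be obtained in the same way with the factors $I-V$ omitted. Then $|\tilde u|_m\le|w|_m$, and telescoping with (4.10) gives $\|u-\tilde u\|\le p_m|w|_m/\mu_m$. By (4.11), $|Vu|_m\le(1+p_m)|w|_m$. Summing the contributions of the factors $I-V$ gives $|u|_m\le(1+p_m+p_m^2)|w|_m$. □

For $\sigma\ge0$, put
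$$\mathcal B_m(\sigma)=\{v\in X:\ S_m(v)\le\sigma,\ |v|_m\le2^{m+1}q_m\sigma\}.$$

**Lemma 4.3** *The following hold for every $m\ge1$.*

(i) *If $W_m$ is run from $v$, all intermediate vectors satisfy $|\cdot|_m\le K_m|v|_m$. The final vector $v'$ satisfies*
$$|v'|_1\le2^{m-1}S_m(v)+\mu_m^{1/2}|v|_m.$$

(ii) *Let $v\in\mathcal B_m(\sigma)$. Then $|v'|_1\le2^m\sigma$. All intermediate vectors of the round $W_mL_m$, run from $v$, satisfy $|\cdot|_m\le K_{m+1}\sigma/2$. Its final vector $v^+$ satisfies $|v^+|_m\le2^mq_m\sigma$ and*
$$[v^+]_i\le\Big(1-\frac{c\mu_i}{2\mu_m}\Big)\sigma\quad\text{whenever }i\ge m\text{ and }E_m\lambda_{i,m}\le1.\tag{4.12}$$
*In particular, $v^+\in\mathcal B_m(\sigma')$ if $\sigma'\ge\sigma/2$ and $S_m(v^+)\le\sigma'$.*

*Proof.* Statement (i) is trivial for $m=1$. We proceed by induction.

*Step 1: (i) implies (ii) for the same $m$.* By (4.8), $4q_m\mu_m^{1/2}\le1$, so $|v'|_1\le2^m\sigma$. The bounds on $|\cdot|_m$ now follow from (i) and Lemma 4.2(ii).

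For $i\ge m$, all factors $1-\gamma\mu_i$ of the round lie in $[0,1]$, and one of them is at most $1-c\mu_i/\mu_m$. The round has at most $\ell_{m+1}$ steps. Hence Lemma 4.2(i) gives
$$[v^+]_i\le\Big(1-\frac{c\mu_i}{\mu_m}\Big)\sigma+\ell_{m+1}\frac{\mu_i}{\mu_m}\lambda_{i,m}K_{m+1}\sigma,$$
which implies (4.12).

*Step 2: (ii) for $m$ implies (i) for $m+1$.* Write $\mu=\mu_m$, $\mu'=\mu_{m+1}$ and $a=|v|_{m+1}$. Put
$$\sigma_*=S_{m+1}(v)+\mu'^{\,0.6}a,\qquad\sigma_t=\max\{(1-c/2)^t(\mu/\mu')a,\ \sigma_*\}.$$
Then $\sigma_*\le2a$, $\sigma_t\le2(\mu/\mu')a$, and $v\in\mathcal B_m(\sigma_0)$ by (4.9).

We show, by induction over the steps of $W_{m+1}$, that $S_{m+1}\le\sigma_*$ at all intermediate vectors and that the vector after $t$ rounds lies in $\mathcal B_m(\sigma_t)$. As long as these statements hold, (ii) and (4.9) give
$$|\cdot|_{m+1}\le K_{m+1}a.\tag{4.13}$$
The factors $I-\gamma U$ do not increase $S_{m+1}$. By Lemma 4.2(i), each factor $I-V$ increases it by at most $\mu'^{\,2/3}K_{m+1}a$. By (4.8), the total increase is at most $\mu'^{\,0.6}a$, so the bound $S_{m+1}\le\sigma_*$ persists. Also $E_m\lambda_{m,m}\le1$, so (4.12) gives $[\cdot]_m\le(1-c/2)\sigma_t$ at the end of the next round. That vector therefore lies in $\mathcal B_m(\sigma_{t+1})$.

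Thus (4.13) holds throughout $W_{m+1}$. Since $(1-c/2)^{p_m}\le\mu'^{\,2}$, we have $\sigma_{p_m}=\sigma_*$. By (ii) and (4.8), the last copy of $W_m$ ends with
$$|\cdot|_1\le2^m\sigma_*\le2^mS_{m+1}(v)+\mu'^{\,1/2}a.\qquad\square$$

**Theorem 4.1** *Let $v^1=h_1$, and let (4.1) be run with any admissible sequence of steps. If step $k$ belongs to stage $j\in I_n$, then*
$$\langle v^k,h_j\rangle\ge\tfrac12,\qquad\langle Uv^k,v^k\rangle\ge b_n^{-1-1.02\delta},\tag{4.14}$$
$$\|Uv^k\|\le b_n^{-0.59},\qquad\|v^{k+1}-v^k\|\le b_n^{-0.58}.\tag{4.15}$$
*In particular, $\|v^k\|\ge1/2$ for all $k$, and $\{v^k\}$ does not converge strongly.*

*Proof.* Put $\omega_l=3r_n^{-2}+3g_n^{-1/2}$ for $l\in I_n$. Then $\sum_l\omega_l\le1/4$. We prove by induction that the first vector $v$ of stage $j\in I_n$ satisfies
$$\|v\|\le1,\qquad|v|_1\le b_n^{-0.6},\qquad\langle v,h_j\rangle\ge1-\sum_{l<j}\omega_l.\tag{4.16}$$
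This holds for $j=1$, because $\|U\|\le1/b_1$. Assume it for $j$, and write $b=b_n$, $g=g_n$, $\mu_m=\nu_j$ and $P=P_{F_j}$. All steps of the stage satisfy $\gamma_k\le1/\nu_j$.

*Step 1: estimates during the stage.* Put
$$\sigma_t=\max\{(1-b^{-0.9})^tb^{-0.6},\ b^{-0.675}\}.$$
The first vector lies in $\mathcal B_m(\sigma_0)$. Suppose that the vector after $t$ rounds lies in $\mathcal B_m(\sigma_t)$. During the next round, or during the final $W_m$ if $t=t_j$, Lemma 4.3(ii) and (4.8) give
$$|\cdot|_1\le K_{m+1}b^{-0.6}/\nu_j\le b^{-0.59}.$$
By (4.10), this yields (4.15), and also $\|w^k-v^k\|\le b^{-0.58}$.

We next prove, step by step, (4.14) and
$$\|v^{k+1}\|^2+\langle Vw^k,w^k\rangle\le\|w^k\|^2\le\|v^k\|^2-\gamma_k\langle Uv^k,v^k\rangle.\tag{4.17}$$
Since $F_j\subseteq X_j\cap Y_j$, each preceding step of the stage has moved $Pv$ by at most $\alpha_j/\nu_j+\beta_j=2\beta_j$. The total movement of $Pv$ is therefore at most
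$$2\beta_j(t_j+1)\ell_{m+1}\le1/g.\tag{4.18}$$
Hence $\langle v^k,h_j\rangle\ge3/4-1/g\ge1/2$, and (4.5) gives (4.14). Consequently $\gamma_k\|Uv^k\|^2\le\langle Uv^k,v^k\rangle$, which gives the second inequality in (4.17). The first follows from $0\le V\le I$.

It remains to check the vector $v^+$ at the end of the round. If $b^{-0.9}\le\mu_i\le\mu_m$, then
$$E_m\lambda_{i,m}\le3b^{0.01\delta-0.07\delta}\le1.$$
As $c/(2\mu_m)\ge1$, (4.12) gives $[v^+]_i\le(1-b^{-0.9})\sigma_t$. If $\mu_i<b^{-0.9}$, then $[v^+]_i\le b^{-0.675}$ because $\|v^+\|\le1$. Thus $v^+\in\mathcal B_m(\sigma_{t+1})$, and all these estimates hold throughout the stage.

Since $t_j\ge b^{0.99}$, we have $\sigma_{t_j}=b^{-0.675}$. The last vector $\hat v$ of the stage therefore satisfies
$$\|\hat v\|\le1,\qquad|\hat v|_1\le2^mb^{-0.675}\le b_{n+1}^{-0.6}.$$

*Step 2: passage to $h_{j+1}$.* The stage contains $t_j$ steps of level $m$. By (4.17), one of them satisfies
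$$(c/\nu_j)\langle Uv^k,v^k\rangle+\langle Vw^k,w^k\rangle\le1/t_j\le g^2\beta_j.$$
By (4.4), $\operatorname{dist}(v^k,X_j)\le c^{-1/2}/g$ and $\operatorname{dist}(w^k,Y_j)\le1/g$. Also $\|w^k-v^k\|\le1/g$. Lemma 4.1 now gives
$$\operatorname{dist}(v^k,F_j)\le2\cdot10^6n^5c^{-1/2}/g\le g^{-1/2}.$$
By (4.17) and (4.18),
$$\|\hat v-P\hat v\|^2=\|\hat v\|^2-\|P\hat v\|^2\le\|v^k\|^2-\|Pv^k\|^2+2/g\le3/g.$$
The orthogonality in Lemma 4.1 gives $Ph_{j+1}=\langle h_j,h_{j+1}\rangle h_j$. Using (4.2) and (4.18), we conclude that
$$\langle\hat v,h_{j+1}\rangle\ge\langle\hat v,h_j\rangle\langle h_j,h_{j+1}\rangle-\sqrt{3/g}\ge\langle v,h_j\rangle-\omega_j.$$
This proves (4.16) for $j+1$. Strong convergence is excluded by (4.14), since $h_j$ tends weakly to zero. □

## 5. Failure of strong convergence of the self-adaptive scheme

**Theorem 5.1** *Let $N\ge2$ and $M\ge1$. Fix any strings and weights, any sequence satisfying $(\rho)$, and any sequence $\varepsilon_k\ge0$ with $\varepsilon_k=O(k^{-s})$ for some $s>1$. Then there is a linear problem (1.1) in separable Hilbert spaces, with $A$ compact, $B=0$ and $\Gamma=\{0\}$, and a starting point, such that the sequence (1.2)–(1.3) converges weakly to $0$ and $\inf_k\|x^k\|>0$.*

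*Proof.* Put $\theta_k=\rho_k/2$ and
$$\theta=\frac{\rho_-}2,\qquad u_-=\frac{\theta}{20},\qquad\chi=\frac{24}{u_-},\qquad c=\frac{\theta}{5\chi^2},\qquad\delta=\min\Big\{10^{-3},\frac{s-1}{10}\Big\}.$$
Take $X,U,V$ from Section 4, with $\Lambda$ sufficiently large. Enlarging $\Lambda$ makes $\mu_1$ and $\|V\|$ arbitrarily small.

*Step 1: the problem.* In $\mathbb R^2$, take as the first set the horizontal axis, and as the second set the line through $0$ at angle $\vartheta$ to it. Let the other $N-2$ sets be $\mathbb R^2$. The given strings and weights define a matrix $\mathcal P(\vartheta)$, continuous in $\vartheta$, with $\mathcal P(0)=\operatorname{diag}(1,\omega)$ for some $0\le\omega<1$.

The simple eigenvalue $1$ continues to a real eigenvalue that depends continuously on small $\vartheta$. For $\vartheta\ne0$ this eigenvalue is less than $1$, because $\mathcal P(\vartheta)$ is nonexpansive and has no nonzero fixed point. Hence, for each $j$, some $\vartheta_j\ne0$ makes $1-\beta_j$ an eigenvalue of $\mathcal P(\vartheta_j)$.

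Let $H_1=\mathbb R^2\oplus\bigoplus_j\mathbb R^2$, with coordinates $(\zeta,\zeta')$ in the first summand. Let $C_i$ be the direct sum of $\{\zeta'=0\}$ and the $i$th sets for the angles $\vartheta_j$. The eigenvectors just found, normalized, are orthonormal. Identify them with the corresponding eigenvectors of $V$. Then $X\subseteq\bigoplus_j\mathbb R^2$ and
$$\mathcal P_1(\zeta,\zeta',v)=(\zeta,0,(I-V)v)\qquad(v\in X).$$
Put $H_2=\mathbb R$, $Q_j=\{0\}$, $H_3=\mathbb R\oplus X$, $B=0$ and
$$A(\zeta,\zeta',x)=\Big(\tfrac12(\zeta+\sqrt3\,\zeta'),\ U^{1/2}P_Xx\Big).$$
The operator $A$ is compact. Since $C_1\cap C_2$ is the $\zeta$-axis, $\Gamma=\{0\}$.

Multiplying the starting point by $t>0$ is equivalent, up to the same scaling of the orbit, to replacing $\varepsilon_k$ by $\varepsilon_k/t^2$. So we may assume that $\varepsilon_k\le b_1^{-2}k^{-s}$. By (4.7), we then have
$$\varepsilon_k\le b_n^{-1-9\delta}\quad\text{throughout every stage }j\in I_n.\tag{5.1}$$

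*Step 2: a scalar recursion.* Start from $x^1=(\zeta_1,0,h_1)$ and $y^1=0$. Then $x^k=(\zeta_k,0,v^k)$, where $v^k$ obeys (4.1) and $\zeta_{k+1}=(1-\gamma_k/4)\zeta_k$. Write
$$R_k=\langle Uv^k,v^k\rangle,\qquad u_k=\frac{\zeta_k}{2\sqrt{R_k}},\qquad d_k=\frac{\|Uv^k\|^2+\varepsilon_k}{R_k},\qquad\pi_k=\sqrt{\frac{R_k}{R_{k+1}}}.$$
We have $2f_k=\zeta_k^2/4+R_k$ and $a_k=\zeta_k^2/4+\|Uv^k\|^2$. Thus rule (1.3) becomes
$$\gamma_k=\theta_k\frac{u_k^2+1}{u_k^2+d_k},\qquad u_{k+1}=\pi_k\Big(1-\frac{\gamma_k}4\Big)u_k.\tag{5.2}$$

The schedule is a concatenation of words $L_m$, and a copy of $L_m$ in stage $j$ has $\nu_j\le\mu_m$. Let step $k$ belong to such a copy. Every admissible finite list of steps extends to an admissible sequence. So Theorem 4.1, (4.3), (5.1) and $|\sqrt{R_{k+1}}-\sqrt{R_k}|\le\|v^{k+1}-v^k\|$ give
$$0\le d_k\le\mu_m,\qquad|\pi_k-1|\le\mu_m.\tag{5.3}$$
The first bound requires only that the steps before $k$ are admissible. The second also requires this of step $k$.

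We choose $\zeta_1$ by nested intervals. Call a compact interval of values of $\zeta_1$ *ready at time $k$* if, on this interval, all steps before $k$ are admissible, $x^k$ depends continuously on $\zeta_1$, and $|u_k|$ takes every value in $[0,2]$. There is clearly an interval ready at time $1$. In what follows, a step is taken only on intervals where $u_k\ne0$, so continuity is preserved.

*Step 3: a short step.* Suppose that step $k$ is to be short, that the earlier steps are admissible, and that the range of $|u_k|$ contains $[u_-,2]$. By Lemma 2.2, pass to a subinterval on which this range is exactly $[u_-,2]$. There
$$\gamma_k\le2(1+u_-^{-2})\le1/\mu_1,$$
so the step is short.

Where $|u_k|=2$, we have $\gamma_k\le5/2$. Where $|u_k|=u_-$, (5.2) and (5.3) give $\gamma_k>4$ and $|u_{k+1}|>2$, because $\theta/(4u_-)=5$. Between these two points $\gamma_k$ takes the value $4$, and there $u_{k+1}=0$. So the subinterval is ready at time $k+1$.

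*Step 4: a word $L_m$.* Suppose that an interval is ready at the first step $k$ of a copy of $L_m$, and write $\mu=\mu_m$. Pass to a subinterval $\Omega$ on which the range of $|u_k|$ is exactly $[2\sqrt\mu,2\chi\sqrt\mu]$. On $\Omega$,
$$\frac c\mu\le\frac{\theta}{(4\chi^2+1)\mu}\le\gamma_k\le\frac1\mu,$$
so the step is of level $m$.

By (5.2) and (5.3), $2<|u_{k+1}|\le\mu^{-1/2}$ on $\Omega$. The value $|u_k|=2\sqrt\mu$ gives $|u_{k+1}|\ge0.09\,\theta_k/\sqrt\mu$. The value $|u_k|=2\chi\sqrt\mu$ gives $|u_{k+1}|\le0.13\,\theta_k/(\chi\sqrt\mu)$. The sign of $u_{k+1}$ is constant on $\Omega$. Since (5.2) is odd in $u$, we may treat it as positive. Then
$$\max_\Omega u_{k+1}\ge(\chi/2)\min_\Omega u_{k+1}.$$

Let $k'>k+1$ be the first time at which $\min_\Omega u_{k'}\le u_-$. For $k<l<k'$, step $l$ is short throughout $\Omega$, and
$$\frac{u_{l+1}}{u_l}=1-\frac{\theta_l}4\big(1+u_l^{-2}\big)+O(\mu)\le1-\frac\theta5,\tag{5.4}$$
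where the implied constant depends only on $\theta$. The bound $u_{k+1}\le\mu^{-1/2}$ and the definition of $p_m$ show that $k'$ exists and that $k'\le k+p_m-1$. So all these steps, and step $k'$, belong to the present word.

The main term in (5.4) increases with $u_l$. The multiplier in (5.4) is at least $1/3$ if $u_l\ge2$. It is at least $u_-/2$ if $u_l<2$ and $l+1<k'$. Following the two points of $\Omega$ at which $u_l$ is largest and smallest, we see that, for $l+1<k'$, one step multiplies the ratio $\max_\Omega u/\min_\Omega u$ by at least $1-O(\mu)$. By (4.8), $p_m\mu\le\mu^{19/20}$. Therefore
$$\max_\Omega u_{k'-1}\ge(\chi/4)\min_\Omega u_{k'-1}\ge\chi u_-/4=6,$$
and so $\max_\Omega u_{k'}\ge2$.

The range of $u_{k'}$ thus contains $[u_-,2]$. Apply Step 3 at time $k'$ and at each remaining step of the word. We obtain a subinterval that is ready at the first step of the next word.

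*Step 5: conclusion.* The nested compact intervals have a common point $\zeta_1$. For this point, all steps generated by (1.3) are admissible. Theorem 4.1 gives $\|x^k\|\ge\|v^k\|\ge1/2$ for all $k$. By Lemma 2.3, the sequence converges weakly to the unique solution $0$. □

Theorem 1.1 follows from Theorems 3.1, 3.2 and 5.1. If $N=1$ and $M\ge2$, we exchange the two sides of (1.1).

**Corollary 5.1** *There are bounded linear operators $A_1,A_2,A_3$ on a separable Hilbert space, with values in Hilbert spaces and with common kernel $\{0\}$, such that the cyclic minimal-error Kaczmarz method*
$$x\mapsto x-\frac{\|A_ix\|^2}{\|A_i^*A_ix\|^2}A_i^*A_ix,\qquad i=1,2,3,1,2,3,\dots,$$
*has an orbit that does not converge strongly. Here a step is skipped if $A_ix=0$.*

*Proof.* Apply Theorem 5.1 with $N=2$, the single string $(1,2)$, $\rho_k=2$ and $\varepsilon_k=0$. Put $A_1=A$, $A_2=I-P_{C_1}$ and $A_3=I-P_{C_2}$. The steps for $A_2$ and $A_3$ are the projections $P_{C_1}$ and $P_{C_2}$. So one cycle is one iteration of (1.2). □

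**Remarks.**

1. Theorem 5.1 includes the sequential scheme $\mathcal P_1=P_{C_N}\cdots P_{C_1}$ and the simultaneous scheme, in which $\mathcal P_1$ is a weighted average of the projections $P_{C_i}$.
2. In the example, $f_k=\frac12\operatorname{dist}(Ax^k,\{0\})^2$. It is therefore also a counterexample for the multiple-sets split feasibility problem, when the step size of [15] is combined with string averaging.
3. By Corollary 5.1, the upper bound on the step sizes cannot in general be omitted from strong convergence theorems for minimal-error Kaczmarz methods, even for linear equations and exact data.
4. The starting point in Theorem 5.1 is specially chosen, and we make no claim about generic starting points. Theorems 3.1 and 5.1 also leave open the case of sequences $\varepsilon_k$ that decay faster than $1/k$ but more slowly than every $k^{-s}$ with $s>1$.
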